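# A universal normalization for Weibull tail-coefficient estimators: asymptotic normality up to polynomial rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Weibull tail-coefficient is usually estimated by dividing Hill's statistic by a deterministic sequence. The bias then limits the rate of convergence to a power of $\log n$. We replace this sequence by a statistic that requires no knowledge of the distribution. Under the usual second-order condition with $\rho<0$, the bias disappears, the variance is unchanged, and the classical rate is exceeded. When the cumulative hazard function has a Gevrey expansion, possibly divergent and with unknown exponents, the same estimator is asymptotically normal at a rate $\exp(c(\log n)^\kappa)$. This rate is a power of $n$ for the Gaussian and Gamma distributions. Lower bounds show that both rates are sharp.

## 1 Introduction

Consider independent observations $X_1,\dots,X_n$ from a distribution function $F$, with order statistics $X_{1,n}\le\dots\le X_{n,n}$. Write $H=-\log(1-F)$ and $H^\leftarrow(t)=\inf\{x: H(x)\ge t\}$. The Weibull tail-coefficient is the number $\theta>0$ in the following model.

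**(A.1)** $H^\leftarrow(t)=t^\theta\ell(t)$, with $\ell$ slowly varying at infinity.

Gardes and Girard [8] studied the estimators
$$\hat\theta_n(T_n)=\frac1{T_n}\,\frac1{k_n}\sum_{i=1}^{k_n}\log\frac{X_{n-i+1,n}}{X_{n-k_n+1,n}},\tag{1}$$
where $(T_n)$ is deterministic. This family contains the estimator of [10]. With $K_\rho(u)=\int_1^uv^{\rho-1}dv$, their second-order condition, as spelled out in [7], is the following.

**(A.2)** There is a function $b\to0$ of constant sign, with $|b|$ regularly varying of index $\rho\le0$, such that, for all $U>1$,
$$\sup_{1<u\le U}\left|\frac{\log(\ell(ut)/\ell(t))}{b(t)K_\rho(u)}-1\right|\to0\quad\text{as }t\to\infty .$$

Their Theorem 1 states that, if $k_n\to\infty$, $k_n/n\to0$, $T_n\log(n/k_n)\to1$ and $k_n^{1/2}b(\log(n/k_n))\to\lambda\in\mathbb R$, then
$$k_n^{1/2}\big(\hat\theta_n(T_n)-\theta-b(\log(n/k_n))-\theta a_n\big)\xrightarrow{d}\mathcal N(0,\theta^2),\tag{2}$$
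where $a_n$ is an explicit function of $n$, $k_n$ and $T_n$. The smallest error allowed by (2) is of order $|b(\log n)|$. For Gaussian or non-exponential Gamma data, it is thus logarithmic. It is remarked in [8] that a suitable $T_n$ would cancel the bias, but that a universal choice is difficult because $b$ is unknown.

Later work keeps logarithmic rates. Weighted versions of (1) are studied in [9, 11], and generalized means in [14]. The closest result to ours is due to Diebolt, Gardes, Girard and Guillou [7]. They assume $t|b(t)|\to\infty$, set $\rho=-1$ in a regression model, and state a centered normal limit, again at the rate $1/|b(\log n)|$. Mercadier and Soulier [16] prove that such slow rates are minimax optimal when the slowly varying part ranges over a functional class.

We construct a statistic $\hat T_n$ for which $k_n^{1/2}(\hat\theta_n(\hat T_n)-\theta)$ converges to $\mathcal N(0,\theta^2)$. Under (A.2) with any $\rho<0$, this holds for every sequence $(k_n)$ allowed in (2), and for larger ones. On an infinite-dimensional class containing the five distributions simulated in [8], it holds up to $k_n=n^c$ for some $c>0$. To our knowledge, no polynomial rate was known for an estimator that is consistent under (A.1) when the data are Gaussian or non-exponential Gamma.

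Several ingredients are borrowed. For heavy tails, estimating the bias from a larger sample fraction is known to preserve the variance [3], and a fixed number of bias terms is removed in [18]. Order statistics at levels $n^{-a}$ are used by de Valk [6]. Our extrapolation descends from Prony's method and Aitken's process [1], and Lemma 2 is an inequality of Turán's type [17]. The stopping rule is a variant of the discrepancy principle; see [5] for a similar balance between order and noise.

Section 2 defines $\hat T_n$ and states the limit theorems. Section 3 gives lower bounds for all competing estimators, and Section 4 treats examples. The proofs are in Section 5 and in the appendix.

## 2 Asymptotic normality

Besides (A.2), we consider two conditions on $H$. Both include the requirement that $F$ be continuous for large $x$.

**(A.3)** There is $c_0>0$ such that, for every $p>0$,
$$H(x)=c_0x^{1/\theta}+P_p(x)+O(x^{-p}),$$
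where $P_p$ is a finite linear combination of functions $x^\mu(\log x)^d$ with $\mu<1/\theta$ and $d\in\{0,1,\dots\}$.

**(A.4)** There are $\kappa\in(0,1]$, positive constants $c_0,\delta,M$, real numbers $\beta,c_1,c_2,\dots$, and $\lambda_1<\lambda_2<\cdots$ with $\lambda_j\ge j\delta$, such that, for all $m\ge1$ and $x\ge Mm^{\theta/\kappa}$,
$$\Big|H(x)-\beta\log x-x^{1/\theta}\Big(c_0+\sum_{j=1}^{m-1}c_jx^{-\lambda_j}\Big)\Big|\le x^{1/\theta}\Big(\frac{Mm^{\theta/\kappa}}{x}\Big)^{\delta m}.$$

Condition (A.4) is a Gevrey condition, and the series may diverge. It implies (A.3), which implies (A.1). The estimator uses none of the quantities in (A.2)–(A.4), and need not know which condition holds.

**Change of scale.** Let $L=\log n$, let $F_n$ be the empirical distribution function, and let $H_n=-\log(1-F_n)$. Put
$$u_n=H_n^\leftarrow(L/4),\qquad \Delta_n=\log\frac{u_n}{H_n^\leftarrow(L/8)},\qquad x_n(y)=u_ne^{\Delta_ny},$$
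$$G_n(y)=\frac4LH(x_n(y)),\qquad \hat G_n(y)=\frac4LH_n(x_n(y)),\qquad \alpha_n=\frac{\Delta_n}\theta .$$
The function $G_n$ is close to $e^{\alpha_ny}$. It is observed with polynomially small error on $[-1,0]$, whereas the observations used in (1) correspond to $y\in[1,3]$. We write $\|\cdot\|$ for the supremum norm on $[-1,0]$.

**Fitting.** For $N\ge1$, let $\mathcal S_N$ be the set of functions
$$S(y)=e^{\alpha y}\Big(v_0+\sum_{j=1}^mv_je^{-\nu_jy}\Big)\qquad\text{such that}\qquad\prod_{j=1}^m\Big(e+\frac N{\nu_j}\Big)\le e^N,\tag{3}$$
where $m\ge0$, $\alpha\in[1/2,1]$, $v_0\ge1/2$, $v_j\in\mathbb R$ and $\nu_j>0$. We call the $\nu_j$ the gaps, and denote the leading exponent by $\alpha(S)$. The constraint forces $m\le N-1$. Since $(1+1/N)^m\le e$, we have $\mathcal S_N\subset\mathcal S_{N+1}$. Let
$$r_N=n^{-1/5}+\inf_{S\in\mathcal S_N}\|\hat G_n-S\| .$$
Fix a dense sequence in each $\mathcal S_N$, and let $\hat S_N$ be its first term satisfying $\|\hat G_n-\hat S_N\|\le r_N$.

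**Stopping.** For $i=0,1,2$, let $s_i=3\log\big(\hat G_n(-i/3)/\hat G_n(-(i+1)/3)\big)$. With $A=e^{25}$, define
$$J=\left\lceil\frac{|s_2-s_1|}{|s_2-2s_1+s_0|}\right\rceil,\qquad \tau=\min(1,A^{2J}r_1),\qquad \hat N=\min\{N\ge1:A^{2N}r_N>\tau\},$$
with $\tau=1$ if the denominator vanishes. The index $\hat N$ is finite because $r_N\ge n^{-1/5}$.

Finally, let $\hat S=\hat S_{\hat N}$, let $Y_n=\Delta_n^{-1}\log(X_{n-k_n+1,n}/u_n)$, and put
$$\hat T_n=\alpha(\hat S)\int_{Y_n}^3\exp\Big(-\frac L4\big(\hat S(y)-\hat S(Y_n)\big)\Big)dy,\qquad \tilde\theta_n=\frac{\Delta_n}{\alpha(\hat S)} .$$
Either statistic is set to $1$ when it is undefined or not positive.

To describe the quality of the fit, let
$$D(S,R)=\max\Big(|\alpha(S)-\alpha(R)|,\ \sup_{[1,3]}|S'-R'|\Big),\qquad \mathcal E(S)=\|S-G_n\|+2n^{-1/5}.$$

**Proposition 1.** *Under (A.1), almost surely for $n$ large enough, every $N\le\hat N$ and every $S\in\mathcal S_N$ satisfy*
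$$D(\hat S,S)\le2A^N\mathcal E(S)+5A\sqrt{\tau\,\mathcal E(S)} .$$

The bias of $\hat\theta_n(\hat T_n)$ is controlled by
$$\varepsilon_n=|\alpha(\hat S)-\alpha_n|+[\hat S-G_n],\qquad\text{where}\quad[f]=\sup_{1\le y<y'\le3}\frac{|f(y')-f(y)|}{y'-y+1/L}.$$

**Proposition 2.** *The following bounds hold almost surely.*

i) *Under (A.1) and (A.2) with $\rho<0$, $\varepsilon_n=o(b(\log n))$.*

ii) *Under (A.3), $\varepsilon_n=O((\log n)^{-p})$ for every $p>0$.*

iii) *Under (A.4), $\varepsilon_n=O(\exp(-c(\log n)^\kappa))$ for some $c=c(F)\in(0,1/4]$.*

These bounds lead to the main result.

**Theorem 1.** *Let $k_n\to\infty$. Then*
$$k_n^{1/2}\big(\hat\theta_n(\hat T_n)-\theta\big)\xrightarrow{d}\mathcal N(0,\theta^2)$$
*in each of the following cases.*

i) *(A.1) and (A.2) hold with $\rho<0$, and $k_n^{1/2}|b(\log n)|=O(\Lambda_n)$, where $\Lambda_n\to\infty$ is a sequence determined by $F$.*

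ii) *(A.3) holds, and $k_n=O((\log n)^p)$ for some $p>0$.*

iii) *(A.4) holds, and $k_n\le\exp(c(\log n)^\kappa)$, with $c>0$ as in Proposition 2. For $\kappa=1$, this reads $k_n\le n^c$.*

The conditions of (2) imply $\log k_n/\log n\to0$ by [8, Lemma 1], hence $k_n^{1/2}b(\log n)\to\lambda$. Case i) therefore covers all these sequences, and removes both bias terms without any third-order condition.

Theorem 1 provides confidence intervals. For point estimation, $\tilde\theta_n$ is more accurate still, and it involves no choice of $k_n$.

**Theorem 2.** *Under (A.1), $\tilde\theta_n\to\theta$ almost surely. Moreover, almost surely,*
$$\tilde\theta_n-\theta=\begin{cases}o(b(\log n))&\text{under (A.2) with }\rho<0,\\ O((\log n)^{-p})\ \text{ for every }p>0&\text{under (A.3)},\\ O(\exp(-c(\log n)^\kappa))&\text{under (A.4)}.\end{cases}$$

The first of these bounds is also attained by Aitken's formula, which is explicit.

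**Corollary 1.** *Under (A.1) and (A.2) with $\rho<0$, almost surely,*
$$\Delta_n\Big(s_0-\frac{(s_1-s_0)^2}{s_2-2s_1+s_0}\Big)^{-1}=\theta+o(b(\log n)).$$

## 3 Comparison with other estimators

Let $\rho<0$, and let $(k_n)$ be any sequence allowed in (2). Theorem 2 gives $k_n^{1/2}(\tilde\theta_n-\theta)\to0$ almost surely. The error of $\tilde\theta_n$ is thus negligible compared with that of (1), even when $k_n$ and $T_n$ are chosen in this range with knowledge of $b$. It is also negligible at the rate of [7]. Our statements concern a fixed $F$, so they do not conflict with the minimax bounds of [16].

The next result limits what any competitor can achieve.

**Theorem 3.** *Let $(\check\theta_n)$ be any sequence of estimators.*

i) *For every $\rho<0$ and every positive sequence $\pi_n\to0$, there is a distribution satisfying (A.1) and (A.2) with $b(t)=t^\rho$ such that*
$$\limsup_n\mathrm P\big(|\check\theta_n-\theta|>\pi_n\,b(\log n)\big)=1 .$$

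ii) *There is a distribution satisfying (A.1) and (A.2) with $\rho=0$ such that*
$$\limsup_n\mathrm P\big(|\check\theta_n-\theta|>|b(\log n)|/20\big)\ge1/2 .$$

iii) *For every $\kappa\in(0,1]$ and $c>0$, there is a distribution satisfying (A.4) with this $\kappa$ such that*
$$\limsup_n\mathrm P\big(|\check\theta_n-\theta|>\exp(-c(\log n)^\kappa)\big)=1 .$$

Thus, in Theorem 2, the bound $o(b(\log n))$ cannot be replaced by a prescribed faster rate, and the restriction $\rho<0$ cannot be dropped. The exponent $\kappa$ cannot be increased, and $c$ has to depend on $F$.

## 4 Examples of Weibull tail-distributions

Condition (A.4) is not parametric. Its coefficients and exponents are unknown and infinite in number. Furthermore,
$$\text{(A.4) is preserved when a continuous }O\big(e^{-ax^{\kappa/\theta}}\big)\text{ term, }a>0,\text{ is added to }H.\tag{4}$$
To see this, apply $e^{-t}\le(q/t)^q$ with $q=\delta m\theta/\kappa$, and enlarge $M$. A substitution shows that (A.4) is also preserved, with the same $\kappa$, by the maps $X\mapsto aX^q$, $a,q>0$, of a positive variable.

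**Gamma distribution.** By Lemma 6, (A.4) holds with $\kappa=1$. The same follows for the generalized Gamma distributions.

**Gaussian distribution.** By Lemma 6, $\mathcal N(\mu,\sigma^2)$ satisfies (A.4) with $\kappa=1$. So does $|\mathcal N(0,\sigma^2)|$, since $H$ only changes by a constant. For $|\mathcal N(\mu,\sigma^2)|$ with $\mu\neq0$, the function $H$ differs from that of $\mathcal N(|\mu|,\sigma^2)$ by $O(e^{-ax})$ for some $a>0$, and (4) gives $\kappa=1/2$.

**Logistic and Gumbel distributions.** Here $H(x)=(x-\mu)/\sigma+O(e^{-x/\sigma})$, and (4) gives $\kappa=1$.

**Weibull distribution.** The remainder in (A.4) vanishes, so $\kappa=1$. In this special case $b\equiv0$, and [8] already allows every intermediate sequence.

For the standard Gaussian and the non-exponential Gamma distributions, (2) requires $k_n=O((\log n/\log\log n)^2)$, whereas Theorem 1 allows $k_n=n^c$. These results are asymptotic. The constant $A$ has not been optimized, the value of $c$ given by the proof is very small, and we make no claim about finite samples.

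## 5 Proofs

We write $k$ for $k_n$. The lemmas below are proved in the appendix.

### 5.1 Preliminary lemmas

The first lemma controls the sampling error in the fitting window.

**Lemma 1.** *Under (A.1), almost surely, $H(u_n)\sim L/4$, $\alpha_n\to\log2$, $G_n(y)\to2^y$ uniformly on $[-1,3]$, and $\|\hat G_n-G_n\|\le n^{-1/5}$ for $n$ large enough.*

The second bounds the cost of extrapolation.

**Lemma 2.** *For all $S,R\in\mathcal S_N$, $D(S,R)\le A^N\|S-R\|$.*

The next two lemmas involve the following property, in which $\nu>0$ and $C_0>0$ are constants:
$$\|G_n-S_n^*\|=o(\gamma_n),\qquad S_n^*(y)=v_ne^{\alpha_ny}(1+\gamma_ne^{-\nu y}),\qquad v_n\to1,\qquad L^{-C_0}\le|\gamma_n|\to0 .\tag{5}$$
Under (A.3), we call $F$ *flat* if $H(x)=c_0x^{1/\theta}+O(x^{-p})$ for all $p$.

**Lemma 3.** *The following statements hold almost surely, for $n$ large enough.*

i) *Under (A.1) and (A.2) with $\rho<0$, (5) holds with $\gamma_n=-b(L/4)/(\theta\rho)$, and $[G_n-S_n^*]=o(\gamma_n)$.*

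ii) *Under (A.3), either $F$ is flat or (5) holds. For each $p>0$ there is a constant $N$ such that some $S\in\mathcal S_N$ satisfies $\alpha(S)=\alpha_n$ and $\sup_{[-1,3]}|S-G_n|\le L^{-p}$.*

iii) *Under (A.4), there are constants $B,\xi,N_1>0$ such that, for each $N_1\le N\le L^\kappa/B$, some $S\in\mathcal S_N$ satisfies $\alpha(S)=\alpha_n$ and*
$$\sup_{[-1,3]}|S-G_n|\le\chi_N:=(BN/L^\kappa)^{\xi N}.$$

*If $F$ is flat, the functions $S$ in ii) and iii) can be taken in $\mathcal S_1$.*

**Lemma 4.** *Under (A.1) and (5), almost surely, $\tau\asymp|\gamma_n|$, $\hat N\to\infty$, and, with $q=e^{\nu/3}$,*
$$s_i=\alpha_n+3\gamma_n(1-q)q^i+o(\gamma_n),\qquad i=0,1,2.\tag{6}$$

The following lemma reduces asymptotic normality to a bound on $\varepsilon_n$.

**Lemma 5.** *Assume (A.1), with $F$ continuous for large $x$. If $k\to\infty$, $k\le n^{1/4}$ and $k^{1/2}\varepsilon_n\to0$ in probability, then $k^{1/2}(\hat\theta_n(\hat T_n)-\theta)\xrightarrow{d}\mathcal N(0,\theta^2)$.*

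The last one is needed only for the examples.

**Lemma 6.** *The Gamma and Gaussian distributions satisfy (A.4) with $\kappa=1$.*

### 5.2 Proofs of the main results

**Proof of Proposition 1.** Write $\mathcal E=\mathcal E(S)$. Lemma 1 gives $r_N\le\mathcal E$ and $\|\hat S_N-S\|\le2\mathcal E$. Hence $D(\hat S_N,S)\le2A^N\mathcal E$ by Lemma 2.

Let $N\le j<\hat N$. The sequence $(r_j)$ is nonincreasing, so the definition of $\hat N$ gives $r_j\le\min(\mathcal E,\tau A^{-2j})$. Both $\hat S_j$ and $\hat S_{j+1}$ belong to $\mathcal S_{j+1}$, and $\|\hat S_{j+1}-\hat S_j\|\le2r_j$. By Lemma 2,
$$D(\hat S_{j+1},\hat S_j)\le2A\min(\mathcal EA^j,\tau A^{-j}).$$
Split the sum over $j$ according to whether $A^j\le\sqrt{\tau/\mathcal E}$. Each of the two geometric sums is at most $2A\sqrt{\tau\mathcal E}/(1-1/A)$. The triangle inequality for $D$ gives the result. ∎

Taking $N=1$ and $S_0(y)=2^y$, and using Lemma 1 and $\tau\le1$, we obtain under (A.1) alone
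$$D(\hat S,S_0)\to0\quad\text{almost surely}.\tag{7}$$

**Proof of Proposition 2.** We argue almost surely and for $n$ large. The seminorm $[f]$ is bounded by the Lipschitz constant of $f$ on $[1,3]$, and also by $2L\sup_{[1,3]}|f|$. In particular, if $\alpha(S)=\alpha_n$, then
$$\varepsilon_n\le2D(\hat S,S)+[S-G_n].\tag{8}$$

i) The function $S_n^*$ of Lemma 3 i) belongs to $\mathcal S_N$ for a fixed $N$, and $\mathcal E(S_n^*)=o(\gamma_n)$. By Lemma 4, $N\le\hat N$ and $\tau=O(\gamma_n)$. Proposition 1 gives $D(\hat S,S_n^*)=o(\gamma_n)$. We conclude by (8), since $|\gamma_n|\asymp|b(L)|$.

ii) Take $S$ from Lemma 3 ii). Proposition 1 applies with $N=1$ if $F$ is flat, and with a fixed $N$ otherwise, because then $\hat N\to\infty$. Hence $\varepsilon_n=O(L^{-p/2}+L^{1-p})$, and $p$ is arbitrary.

iii) Choose $\eta_0>0$ so small that
$$B\eta_0\le1/e,\qquad(B\eta_0)^\xi\le A^{-4},\qquad A^{4\eta_0}\le e^{1/5},$$
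and let $N^*=\lfloor\eta_0L^\kappa\rfloor$. For $N\le N^*$, the sequence $\chi_N$ is decreasing, $\chi_N\le A^{-4N}$ and $n^{-1/5}\le A^{-4N}$. The function $S$ given by Lemma 3 iii) for $N=N^*$ therefore satisfies $\mathcal E(S)\le3A^{-4N^*}$.

If $F$ is flat, Proposition 1 applies to $S$ with $N=1$. Otherwise (5) holds, and we claim that $\hat N>N^*$. Fix an integer $N_2\ge N_1$ with $\kappa\xi N_2>2C_0$. For $N_2\le N\le N^*$,
$$A^{2N}r_N\le A^{2N}(\chi_N+2n^{-1/5})\le\chi_{N_2}^{1/2}+2n^{-1/10}=o(L^{-C_0}).$$
By Lemma 4, this is smaller than $\tau$, and also $\hat N>N_2$. The claim follows, so Proposition 1 applies to $S$ with $N=N^*$.

In both cases $D(\hat S,S)=O(A^{-2N^*})$. By (8), $\varepsilon_n=O(LA^{-2N^*})$, and $c=\min(\eta_0,1/4)$ is suitable. ∎

**Proof of Theorem 1.** We check the assumptions of Lemma 5. In cases ii) and iii), they follow directly from Proposition 2.

In case i), $F$ is continuous for large $x$, as shown in the proof of Lemma 3 i). By Proposition 2,
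$$p_n:=\mathbb E\min\big(1,\varepsilon_n/|b(L)|\big)\to0 .$$
Put $\Lambda_n=\min(L,p_n^{-1/2})$. Then $\Lambda_n\to\infty$, and Markov's inequality gives $\Lambda_n\varepsilon_n/|b(L)|\to0$ in probability. If $k^{1/2}|b(L)|=O(\Lambda_n)$, it follows that $k^{1/2}\varepsilon_n\to0$ in probability. Moreover $k$ is bounded by a power of $L$, so $k\le n^{1/4}$ eventually. ∎

**Proof of Theorem 2.** We have $\tilde\theta_n/\theta=\alpha_n/\alpha(\hat S)$, which tends to $1$ by Lemma 1 and (7). Since $\alpha(\hat S)\ge1/2$, we also have $|\tilde\theta_n-\theta|\le2\theta\varepsilon_n$, and Proposition 2 applies. ∎

**Proof of Corollary 1.** By Lemma 3 i) and (6), both $s_0-\alpha_n$ and $(s_1-s_0)^2/(s_2-2s_1+s_0)$ equal $3\gamma_n(1-q)+o(\gamma_n)$. The estimator is therefore $\Delta_n/(\alpha_n+o(\gamma_n))=\theta+o(\gamma_n)$. ∎

**Proof of Theorem 3.** We modify the tail beyond a high level, as in [13], and do so infinitely often with random sizes, as for the individual lower bounds of [12, Chapter 3]. Part ii) is a statistical analogue of the non-acceleration theorem of [4].

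Take increasing integers $n_j\ge2^j$ such that $z_j=\log(2\log n_j)$ satisfies $z_{j+1}\ge z_j+j$. Take $l_j\in[1,j]$, and $d_j>0$ with $d_{j+1}\le d_j/2$. Let $g$ be either $0$ or $z\mapsto e^{\rho z}$ with $\rho<0$, and let
$$\phi_j(z)=\min\big(1,(z-z_j)_+/l_j\big).$$
For $\omega\in[1,2]^{\mathbb N}$, define a continuous distribution by $H_\omega^\leftarrow(t)=t$ for $0\le t\le1$ and
$$\log H_\omega^\leftarrow(e^z)=\int_0^z\Big(1+g(v)+\sum_j\omega_jd_j\phi_j(v)\Big)dv,\qquad z\ge0 .$$
It satisfies (A.1) with $\theta_\omega=1+\sum_j\omega_jd_j$, and
$$b_\omega(t):=\frac{t\ell'(t)}{\ell(t)}=g(\log t)-W(\log t),\qquad W(z)=\sum_j\omega_jd_j(1-\phi_j(z)).$$
If $b_\omega\sim b$, with $b$ as in (A.2), then (A.2) follows by integrating $b_\omega(v)/v$ over $[t,ut]$.

When $l_j\equiv1$, let $j(t)$ be the first index such that $\log n_j>t/(2e)$. The earlier terms of $W(\log t)$ vanish, so
$$0\le W(\log t)\le4d_{j(t)} .\tag{9}$$

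Let the $\omega_j$ be independent and uniform on $[1,2]$. Write $X_i=H_\omega^\leftarrow(E_i)$, where the $E_i$ are independent standard exponential variables, independent of $\omega$. The event $\{\max_{i\le n_j}E_i\le2\log n_j\}$ has probability at least $1-1/n_j$. On it, the first $n_j$ observations do not depend on $\omega_j$. Conditioning on everything except $\omega_j$ gives, for every $\eta_j>0$,
$$\int\mathrm P_\omega\big(|\check\theta_{n_j}-\theta_\omega|\le\eta_jd_j\big)\,d\omega\le2\eta_j+1/n_j .\tag{10}$$
If $\sum_j\eta_j<\infty$, the integrand therefore tends to $0$ for almost every $\omega$.

i) Choose $(n_j)$ so that also $\pi_{n_j}\le4^{-j}$. Take $g(z)=e^{\rho z}$, $l_j=1$ and $d_j=2^{-j}(\log n_j)^\rho$. By (9), $W(\log t)=o(t^\rho)$, so (A.2) holds with $b(t)=t^\rho$. Since $\pi_{n_j}b(\log n_j)\le2^{-j}d_j$, the result follows from (10) with $\eta_j=2^{-j}$.

ii) Take $g=0$, $l_j=j$ and $d_j=2^{-j}$. On $[z_j,z_{j+1}]$ we have $d_j\le W\le4d_j$, and $|W'|\le2d_j/j$ almost everywhere. Hence $|b_\omega|$ is slowly varying, and (A.2) holds with $b=b_\omega$ and $\rho=0$. Moreover $|b(\log n_j)|\sim W(z_j)$, so $|b(\log n_j)|/20\le d_j/4$ eventually. Apply (10) with $\eta_j=1/4$, and then Fatou's lemma.

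iii) Take $g=0$, $l_j=1$ and $d_j=\exp(-c(\log n_j)^\kappa/2)$, with $(n_j)$ sparse enough that $d_{j+1}\le d_j/2$. By (9), there are $a,a'>0$ such that
$$\log H_\omega^\leftarrow(t)=\theta_\omega\log t-\int_0^\infty W+O\big(e^{-at^\kappa}\big),$$
and hence $H_\omega(x)=c_0x^{1/\theta_\omega}+O(\exp(-a'x^{\kappa/\theta_\omega}))$ for some $c_0>0$. Condition (A.4) follows from (4). Apply (10) with $\eta_j=d_j$. ∎

## Appendix: proof of lemmas

**Proof of Lemma 1.** We have $\mathrm P(\sup|F_n-F|>t)\le2e^{-2nt^2}$ by [15]. By the Borel–Cantelli lemma, $\sup|F_n-F|\le Ln^{-1/2}$ eventually, almost surely. For $t\in\{L/8,L/4\}$, it follows that
$$H^\leftarrow(t-1)\le H_n^\leftarrow(t)\le H^\leftarrow(t+1),$$
so $H_n^\leftarrow(t)\sim H^\leftarrow(t)$. Thus $\Delta_n\to\theta\log2$.

The function $H$ is regularly varying of index $1/\theta$, and $H(H^\leftarrow(t))\sim t$ [2, Theorem 1.5.12]. Hence $H(u_n)\sim L/4$. The uniform convergence theorem [2, Theorem 1.5.2] then gives the limit of $G_n$.

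Finally, $1-F(x)\ge n^{-1/4-o(1)}$ for $x\le u_n$. Therefore $|H_n(x)-H(x)|\le n^{-1/4+o(1)}$, uniformly in $x\le u_n$. ∎

**Proof of Lemma 2.** Let $f=S-R$ and $h=1/(2N)$.

*Leading exponents.* We may suppose that $\alpha:=\alpha(S)>\alpha(R)$. For $\mu\le1$, consider the operator
$$f\mapsto f(\cdot)-e^{\mu h}f(\cdot-h).$$
It annihilates $e^{\mu y}$ and multiplies $e^{\alpha y}$ by $1-e^{-(\alpha-\mu)h}$. The absolute values of its coefficients sum to at most $1+e^{1/2}<e$.

Apply this operator once for each term of $S$ and $R$ other than the leading term of $S$, with $\mu$ the exponent of that term. There are at most $2N-1$ such terms. Evaluating at $y=0$ thus uses only values of $f$ on $[-1,0]$, and yields
$$\frac12\prod_\mu\big(1-e^{-(\alpha-\mu)h}\big)\le e^{2N}\|f\| .$$
Recall that $1/(1-e^{-t})\le1+1/t$ for $t>0$. For a term of gap $\nu$ in $S$ or $R$, we have $\alpha-\mu\ge\nu$, so the reciprocal of its factor is at most $2(e+N/\nu)$. By (3), the product of these reciprocals is at most $(2e)^{2N}$. The remaining factor, with $\mu=\alpha(R)$, is at least $2(\alpha-\alpha(R))/(5N)$. Hence
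$$\alpha-\alpha(R)\le5N(2e)^{2N}e^{2N}\|f\|\le e^{8N}\|f\| .$$

*Derivatives.* Let $P(\zeta)$ be the value of $e^{-y}f(y)$ at $y=-1+\zeta h$. Then
$$P(\zeta)=\sum_{l=1}^qw_lz_l^\zeta,$$
with $q\le2N$ and distinct $z_l\in(0,1]$. Moreover $|P(i)|\le e\|f\|$ for $i=0,\dots,2N$.

Fix $\zeta\in\mathbb C$ with $\operatorname{Re}\zeta\ge2N$. Newton's interpolation formula for $z\mapsto z^\zeta$ gives
$$z_l^\zeta=\sum_{i=0}^{q-1}\delta_i\prod_{j=1}^i(z_l-z_j),\qquad l=1,\dots,q,$$
where $\delta_i$ is the divided difference at $z_1,\dots,z_{i+1}$. By the Hermite–Genocchi formula, $i!\,|\delta_i|$ is at most the supremum on $(0,1]$ of the modulus of the $i$th derivative of $z^\zeta$. Hence $|\delta_i|\le|\zeta|^i/i!$.

The absolute values of the coefficients of $\prod_{j\le i}(z-z_j)$ sum to at most $2^i$. Multiplying by $w_l$ and summing over $l$, we obtain
$$|P(\zeta)|\le e\|f\|\sum_{i\ge0}\frac{(2|\zeta|)^i}{i!}=e^{1+2|\zeta|}\|f\| .$$
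If $y\in\mathbb C$ is within distance $1$ of $[1,3]$, then $0\le\operatorname{Re}y\le4$, $\operatorname{Re}\zeta\ge2N$ and $|\zeta|\le10N$. Therefore $|f(y)|\le e^{5+20N}\|f\|\le A^N\|f\|$. Cauchy's inequality gives the same bound for $|f'|$ on $[1,3]$. ∎

**Proof of Lemma 3.**

i) By (A.2), for large $t$ and $1<u\le2$, the quantity $\log(H^\leftarrow(ut)/H^\leftarrow(t))$ lies between $(\theta/2)\log u$ and $2\theta\log u$. Thus $H^\leftarrow$ is eventually continuous and strictly increasing, and $H$ is its continuous inverse.

Let $w=\log G_n$ and $b_n=b(L/4)$. Apply (A.2) between $H(x_n(y))$ and $H(x_n(y'))$, and use the regular variation of $|b|$. Uniformly in $-1\le y<y'\le3$,
$$\alpha_n(y'-y)=w(y')-w(y)+\frac{b_n}\theta(1+o(1))\int_{w(y)}^{w(y')}e^{\rho v}dv .$$
So $w$ is Lipschitz. By Lemma 1, its derivative satisfies, uniformly and almost everywhere,
$$w'(y)=\alpha_n-\frac{b_n\log2}{\theta}\,2^{\rho y}+o(b_n).$$
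Put $\nu=-\rho\log2$ and $\gamma_n=-b_n/(\theta\rho)$. Integration gives
$$w(y)=\log v_n+\alpha_ny+Q_n(y),\qquad Q_n(y)=\gamma_ne^{-\nu y}+V_n(y),$$
where $v_n\to1$, $V_n(0)=0$, and $V_n$ has Lipschitz constant $o(\gamma_n)$. Consequently
$$G_n-S_n^*=v_ne^{\alpha_ny}\big(e^{Q_n}-1-Q_n+V_n\big)$$
has supremum norm and Lipschitz constant $o(\gamma_n)$ on $[-1,3]$. Any $C_0>-\rho$ is suitable in (5).

ii) By Lemma 1, $x_n(y)\asymp L^\theta$ uniformly on $[-1,3]$, with deterministic constants. Also $4c_0x_n(y)^{1/\theta}/L=v_ne^{\alpha_ny}$ with $v_n\to1$.

Delete from each $P_p$ the terms that are $O(x^{-p})$. If nothing remains for any $p$, then $F$ is flat. Otherwise the dominant remaining term gives
$$H(x)=c_0x^{1/\theta}\big(1+ax^{-\lambda}(\log x)^d(1+o(1))\big),\qquad a\ne0,\ \lambda>0 .$$
Then (5) holds with $\gamma_n=au_n^{-\lambda}(\log u_n)^d$, $\nu=\lambda\theta\log2$ and any $C_0>\lambda\theta$.

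Now substitute $x=x_n(y)$ in (A.3) at order $p/\theta$, and multiply by $4/L$. The remainder is $O(L^{-p-1})$. A term $x^\mu(\log x)^d$ becomes $e^{\mu\Delta_ny}$ times a polynomial of degree $d$ in $y$. In this polynomial, replace $y$ by $(1-e^{-ty})/t$. For each $n$, the resulting error on $[-1,3]$ can be made arbitrarily small by choosing $t>0$ small.

Each term then becomes a sum of $d+1$ exponentials with gaps at least $\Delta_n(1/\theta-\mu)$. The number of gaps is bounded, and they are bounded away from $0$. So (3) holds for a fixed $N$. In the flat case, $S=v_ne^{\alpha_ny}\in\mathcal S_1$.

iii) Let $\delta'=\min(1,\delta\theta/2)$. Choose $\eta\in(0,1)$ with $(4e/(\delta'\eta))^\eta\le e^{1/2}$. Construct $S$ as in ii), from the expansion (A.4) with $m=\lfloor\eta N\rfloor$. The logarithmic term produces two gaps, both at least $1/2$. The other gaps are $\Delta_n\lambda_j\ge j\delta'$, $j<m$. Moreover
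$$\prod_{j=1}^m\Big(e+\frac N{j\delta'}\Big)\le\frac{(4N/\delta')^m}{m!}\le\Big(\frac{4eN}{\delta'm}\Big)^m\le\Big(\frac{4e}{\delta'\eta}\Big)^{\eta N}\le e^{N/2}.$$
Choose $N_1$ so that $(e+2N)^2\le e^{N/2}$ and $m\ge\eta N/2$ for all $N\ge N_1$. Then $S\in\mathcal S_N$.

Since $x_n(y)\asymp L^\theta$, there is a constant $B_0$ such that
$$Mm^{\theta/\kappa}/x_n(y)\le(B_0N/L^\kappa)^{\theta/\kappa}\quad\text{on }[-1,3].$$
For $N\le L^\kappa/B_0$, condition (A.4) therefore bounds the remainder by $C(B_0N/L^\kappa)^{\xi N}$, where $C$ is a constant and $\xi=\theta\delta\eta/(2\kappa)$. Replacing $B_0$ by a larger constant $B$ absorbs $C$ and the error made on the logarithmic term.

If $F$ is flat, uniqueness of asymptotic expansions gives $\beta=c_1=c_2=\dots=0$, so $S\in\mathcal S_1$. ∎

**Proof of Lemma 4.** Since $n^{-1/5}=o(\gamma_n)$, Lemma 1 and (5) give, uniformly on $[-1,0]$,
$$\log\hat G_n(y)=\log v_n+\alpha_ny+\gamma_ne^{-\nu y}+o(\gamma_n).$$
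This proves (6). The ratio defining $J$ thus tends to $q/(q-1)$, which exceeds $\max(1,3/\nu)$. Hence $J$ is bounded, and $J\ge\max(2,1/\nu)$ eventually. It follows that $e+J/\nu\le e+J^2\le e^J$, so $S_n^*\in\mathcal S_J$ and $r_J=o(\gamma_n)$.

Comparison with $v_ne^{\alpha_ny}$ shows that $r_1=O(\gamma_n)$. Conversely, $\log\hat S_1$ is affine and $\|\log\hat G_n-\log\hat S_1\|=O(r_1)$, so $|\gamma_n|\asymp|s_2-s_1|=O(r_1)$. Therefore $\tau=A^{2J}r_1\asymp|\gamma_n|$ eventually.

For $N\le J$, we have $A^{2N}r_N\le A^{2J}r_1=\tau$. For $J<N\le N_0$, with $N_0$ fixed, we have $A^{2N}r_N\le A^{2N_0}r_J=o(\tau)$. Thus $\hat N>N_0$ eventually. ∎

**Proof of Lemma 5.** Write $X_i=H^\leftarrow(E_i)$, with independent standard exponential variables $E_i$. Let $\mathcal F_n$ be generated by $E_{1,n},\dots,E_{n-k+1,n}$. Since $k\le n^{1/4}$, the quantities $u_n$, $\Delta_n$, $G_n$ and $Y_n$ are $\mathcal F_n$-measurable for large $n$.

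By continuity, $H(H^\leftarrow(t))=t$ for large $t$. We have $E_{n-k+1,n}=\log(n/k)+o_{\rm P}(1)$ and $E_{n,n}=L+O_{\rm P}(1)$. Hence $G_n(Y_n)$ lies in $[3-o_{\rm P}(1),4+o_{\rm P}(1)]$. Lemma 1 then shows that, with probability tending to one,
$$1\le Y_n\le5/2\qquad\text{and}\qquad X_{n,n}<x_n(3).\tag{11}$$

Put $\sigma_n=(L/4)2^{Y_n}\log2$ and $t_n=\sigma_n(3-Y_n)$. For $0\le t\le t_n$, let
$$\psi_n(t)=\frac L4\big(G_n(Y_n+t/\sigma_n)-G_n(Y_n)\big).$$
Define $\hat\psi_n$ and $\varphi_n$ in the same way, with $\hat S$ and $S_0(y)=2^y$ in place of $G_n$. Then $\varphi_n(t)\ge t$ and, in probability, $t_n\to\infty$ and $\varphi_n(t)\to t$ locally uniformly. By (7),
$$\varepsilon_n':=[G_n-S_0]\le\varepsilon_n+D(\hat S,S_0)=o_{\rm P}(1).$$
When $1\le Y_n\le5/2$, the definition of $[\,\cdot\,]$ gives
$$|\psi_n(t)-\varphi_n(t)|\le\varepsilon_n'(1+t),\qquad|\hat\psi_n(t)-\psi_n(t)|\le\varepsilon_n(1+t).\tag{12}$$
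In particular, $\psi_n(t)\ge t/2-1$ on $[0,t_n]$ with probability tending to one.

By Rényi's representation, the $k-1$ largest $E_i$ can be written as $E_{n-k+1,n}+E_i'$, where the $E_i'$ are independent standard exponential variables, independent of $\mathcal F_n$. Let
$$Z_i=\min\Big(t_n,\ \frac{\sigma_n}{\Delta_n}\log\frac{H^\leftarrow(E_{n-k+1,n}+E_i')}{X_{n-k+1,n}}\Big).$$
Given $\mathcal F_n$, the $Z_i$ are independent, with survival function $e^{-\psi_n(t)}$ on $[0,t_n)$. By (12) and dominated convergence, their first three conditional moments tend in probability to $1$, $2$ and $6$. Their conditional mean is $m_n=\int_0^{t_n}e^{-\psi_n(t)}dt$. The Berry–Esseen inequality, applied conditionally on $\mathcal F_n$, yields
$$k^{1/2}\Big(\frac1{km_n}\sum_{i=1}^{k-1}Z_i-1\Big)\xrightarrow{d}\mathcal N(0,1).$$

Let $\hat m_n=\int_0^{t_n}e^{-\hat\psi_n(t)}dt$, so that $\hat T_n=\alpha(\hat S)\hat m_n/\sigma_n$. By (12), with probability tending to one,
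$$|\hat m_n-m_n|\le\varepsilon_n\int_0^\infty(1+t)e^{\varepsilon_n(1+t)+1-t/2}dt=O(\varepsilon_n).$$
On the event (11), no $Z_i$ is truncated, and therefore
$$\frac{\hat\theta_n(\hat T_n)}\theta=\frac{\alpha_n}{\alpha(\hat S)}\cdot\frac{m_n}{\hat m_n}\cdot\frac1{km_n}\sum_{i=1}^{k-1}Z_i .$$
The first two factors are $1+o_{\rm P}(k^{-1/2})$, and the result follows. ∎

**Proof of Lemma 6.** For the Gamma distribution with shape $a$, we may take unit scale. Then
$$H(x)=x-(a-1)\log x+\log\Gamma(a)-\log g(1/x),\qquad g(z)=\int_0^\infty(1+sz)^{a-1}e^{-s}ds .$$
For some $C\ge1$, all $m\ge1$ and all $z\in[0,1]$,
$$\frac{|g^{(m)}(z)|}{m!}\le(a+1)^m\int_0^\infty s^m(1+s)^ae^{-s}ds\le(Cm)^m .$$
Let $g_m$ be the Taylor polynomial of $g$ of degree $m-1$ at $0$. On the complex disc $|z|\le1/(4Cm)$ we have $|g_m-1|\le1/3$, so $\log g_m$ is analytic and bounded by $1/2$. Its Taylor coefficients $l_j$, $j<m$, do not depend on $m$.

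For $0\le z\le1/(8Cm)$, Taylor's formula and Cauchy's inequalities give
$$|\log g(z)-\log g_m(z)|\le2(Cmz)^m,\qquad\Big|\log g_m(z)-\sum_{j<m}l_jz^j\Big|\le(4Cmz)^m .\tag{13}$$
Using (13) at order $m-1$ with $z=1/x$ gives (A.4) for $m\ge2$, with $\theta=\kappa=\delta=1$, $\lambda_j=j$ and $M$ large. The case $m=1$ is immediate.

For $\mathcal N(\mu,\sigma^2)$, take $a=1/2$, $v=1/x$ and $z(v)=2\sigma^2v^2/(1-\mu v)^2$. For large $x$,
$$H(x)=\frac{(x-\mu)^2}{2\sigma^2}+\log x+\text{constant}+f(v),\qquad f(v)=\log(1-\mu v)-\log g(z(v)).$$
There is $\eta>0$ such that, for all $m$, we have $|z(v)|\le1/(8Cm)$ and $|\mu v|\le1/3$ on the complex disc $|v|\le\eta m^{-1/2}$. On this disc, $\log(1-\mu v)-\log g_m(z(v))$ is analytic and bounded by $1$. Its Taylor coefficients $f_j$, $j<m$, do not depend on $m$.

Cauchy's inequalities and the first bound in (13) give a constant $C'\ge1$ such that
$$\Big|f(v)-\sum_{j<m}f_jv^j\Big|\le(C'm^{1/2}v)^m\qquad\text{for }0\le v\le1/(C'm^{1/2}).$$
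Using this at order $m-2$ gives (A.4) for $m\ge3$, with $\theta=1/2$, $\kappa=\delta=1$, $\lambda_j=j$ and $M$ large. The cases $m=1,2$ are immediate. ∎
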